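# Convex variational principles for imitative mean field games and their applications

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yoshioka, Tsujimura, and Tanaka attached a stationary mean field game to the non-exchangeable replicator dynamic and proved its well-posedness for large discount rates. We show that, for an initial distribution with full support, this game is equivalent at every discount rate to a static Nash problem penalized by an explicit convex divergence. We also classify the games with this property: among smooth pairwise imitation protocols, such a representation exists exactly when the imitation rate is linear or exponential in the gain. For these protocols and weakly continuous utilities, measure-valued solutions exist at all discount rates. For monotone utilities they are unique up to the placement of a possible singular part. For the replicator protocol and a weakly continuous monotone utility, we further prove a global turnpike theorem for the time-dependent game with entry and exit. It is exponential when the stationary solution has a bounded density, and otherwise holds in time average away from the singular part. No smallness condition or strict monotonicity is required. Applications include the tragedy of the commons with heterogeneous agents.

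## 1. Introduction

### 1.1 Research background

Imitation is a basic mechanism by which behavior spreads in a population. Its standard model is the replicator dynamic (RD), in which an agent copies another at a rate proportional to the current gain in utility [17]. In a mean field game (MFG) [14], agents instead optimize against their forecasts. Yoshioka [19] and Barreiro-Gomez and Park [2] connected the two descriptions by designing costs under which a given revision protocol is optimal, with the value function in place of the utility. Related games with undirected search appear in models of knowledge diffusion [15].

Yoshioka et al. [21] developed a stationary version for a continuum of actions and agent types. They proved unique solvability by a contraction argument when the discount rate is large, and left the case of small discount rates open. That case is where foresight matters, and their computations of the tragedy of the commons lie in it. The later forward-looking RD of [20] was also analyzed under a large discount rate.

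The usual way to remove such a restriction is the monotonicity method of Lasry and Lions [14], which also gives convergence to stationary states [4, 8]. In an imitative game, however, the jump intensity is proportional to the population distribution. The Hamiltonian is therefore non-separable, and the method leaves a term of indefinite sign (**Remark 2**). Cecchin et al. [5] recently proved uniqueness for another class of distribution-dependent jump rates on finite state spaces, assuming that strong monotonicity dominates the interaction. The convergence theorem in [2] also assumes strong monotonicity, together with a regularity condition on the cost that excludes the replicator case.

More is known for myopic agents. The RD with parent-independent mutation has a Lyapunov function with a logarithmic penalty in potential games [9], and mutation stabilizes zero-sum games [1, 3]. With a continuum of actions, its stationary states can have a singular part, a phenomenon known as condensation [6, 13]. In these models the utility itself drives selection. In the MFG, selection is driven by the solution of a nonlinear, nonlocal equation that involves the population again.

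### 1.2 Aim and contribution

Our aim is to determine which static game the forward-looking imitators solve, and to use the answer to remove the restriction on the discount rate. We assume throughout that the initial distribution has full support, uniformly in the type. There are four main results.

First, the stationary MFG is exactly a Nash problem with a convex penalty (**Theorem 1**). This holds for the linear (replicator) protocol and for the exponential protocols. Let $\mu$ be the initial distribution, and let $M_\nu(\ell)$ be the mass of the maximum of the measures $\mu$ and $\ell\nu$. The discounted RD of [21] penalizes a distribution $\nu$ by the relative entropy of $\mu$ with respect to $\nu$. Its MFG penalizes $\nu$ by the second expression below, the first being the relative entropy:

$$\int_0^\infty\frac{M_\nu(\ell)-\max\{1,\ell\}}{\ell}\,\mathrm d\ell,\qquad \int_0^\infty\frac{M_\nu(\ell)^2-\max\{1,\ell\}^2}{2\ell}\,\mathrm d\ell .$$

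Second, no other smooth protocol yields an MFG with a penalized representation, even with a non-convex penalty (**Theorem 2**).

Third, for linear and exponential protocols and weakly continuous utilities, a solution exists at every discount rate. For monotone utilities it is unique up to the placement of a condensate (**Theorem 3**). For the replicator protocol, we exclude condensation for Lipschitz utilities on an interval when the initial density is bounded below. We also show that condensation does occur under the assumptions of [21] (**Proposition 1** and **Section 4.3**). These results answer the small-discount question of [21] for monotone utilities.

Fourth, for the replicator protocol and weakly continuous monotone utilities, the stationary solution describes the long-time behavior of all bounded solutions of the time-dependent game with entry and exit (**Theorem 4**).

**Section 2** presents the model and **Section 3** the results. **Section 4** gives applications, and **Section 5** concludes. The **Appendix** contains lemmas (**Section A.1**) and proofs (**Section A.2**).

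## 2. Imitative mean field game

### 2.1 Preliminaries

The action space $\Omega$ is a compact metric space with open balls $\mathbb B(x,\varepsilon)$, and the type space is $I=[0,1]$. We write $\mathcal P$ for the probability measures on $\Omega$ with the weak topology, $\langle f,\nu\rangle=\int f\,\mathrm d\nu$, and $\|\cdot\|$ for the total variation norm.

Let $\mathcal P^{(I)}$ be the set of measurable families $m(y)=m(y,\mathrm dx)\in\mathcal P$, identified when they agree for almost every $y$. It carries the weak topology of the measures $m(y,\mathrm dx)\mathrm dy$, and is convex, compact, and metrizable. Integration of a bounded function that is continuous in $x$ and measurable in $y$ is continuous on $\mathcal P^{(I)}$.

We fix an initial distribution $\mu_0\in\mathcal P^{(I)}$ such that

$$\underline\mu(\varepsilon)=\inf_{x,y}\mu_0(y,\mathbb B(x,\varepsilon))>0\quad\text{for all }\varepsilon>0. \tag{1}$$

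This holds, for example, if $\mu_0(y)$ has full support and is weakly continuous in $y$.

A utility is a map $U:\Omega\times I\times\mathcal P^{(I)}\to[0,\bar U]$ that is continuous in $x$ and measurable in $y$. We abbreviate $U(\cdot,\cdot,m)$ as $U(m)$. It is *weakly continuous* if

$$\int_I\sup_x|U(x,y,m_n)-U(x,y,m)|\,\mathrm dy\to0\quad\text{whenever }m_n\to m. \tag{2}$$

Given a measurable weight $\omega:I\to(0,\infty)$, bounded and bounded away from zero, put $\langle\!\langle f,m\rangle\!\rangle=\int_I\omega(y)\langle f(\cdot,y),m(y)\rangle\,\mathrm dy$. The utility is *monotone* if, for some such weight,

$$\langle\!\langle U(m)-U(\nu),m-\nu\rangle\!\rangle\le0\quad\text{for all }m,\nu\in\mathcal P^{(I)}. \tag{3}$$

For $\omega=1$, this is the condition of Lasry and Lions, and it also defines stable games [11]. It covers concave potential games and zero-sum games. When monotonicity is not assumed, we take $\omega=1$.

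### 2.2 Model

A *protocol* is a continuous function $\rho:\mathbb R\to[0,\infty)$ that vanishes on $(-\infty,0]$ and is $C^2$ with $\rho'>0$ on $(0,\infty)$. We put $\hat\rho(p)=\int_0^p\rho$. The *exponential* and *linear* protocols are

$$\rho_\kappa(p)=\frac{e^{\kappa p_+}-1}{\kappa}\quad(\kappa\ne0),\qquad \rho_0(p)=p_+=\max\{p,0\}. \tag{4}$$

Following [19, 21], an agent of type $y$ chooses $w(z)\ge0$ and jumps with intensity $w(z)m(y,\mathrm dz)$. The cost per unit time is the $m(y)$-average of $\sup_p\{w(z)p-\hat\rho(p)\}$, so that the optimal rate for a gain $p$ is $\rho(p)$.

Agents leave at rate $\delta>0$ and are replaced by newcomers with distribution $\mu_0(y)$. They receive the flow $\lambda U$ and discount at the total rate $\lambda=\delta/\theta\ge\delta$. The stationary Hamilton–Jacobi–Bellman (HJB) equation is

$$\Phi(x,y)=U(x,y,m)+\frac\theta\delta\int_\Omega\hat\rho\big(\Phi(z,y)-\Phi(x,y)\big)\,m(y,\mathrm dz), \tag{5}$$

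and the Fokker–Planck (FP) equation is

$$\begin{aligned}&r(x,y)\,m(y,\mathrm dx)=\mu_0(y,\mathrm dx),\\ &r(x,y)=1+\frac1\delta\int_\Omega\Big\{\rho\big(\Phi(z,y)-\Phi(x,y)\big)-\rho\big(\Phi(x,y)-\Phi(z,y)\big)\Big\}m(y,\mathrm dz).\end{aligned} \tag{6}$$

We take (5)–(6) as the definition of the model and allow any $\theta\in[0,1]$. A *solution* is a pair $(m,\Phi)$ that satisfies them for almost every $y$, with $m\in\mathcal P^{(I)}$ and $\Phi$ continuous in $x$ and measurable in $y$.

The *frozen problem* for $(u,\mu)$ is the same system for a single type, with a fixed function $u\in C(\Omega)$ in place of $U$ and a fully supported $\mu\in\mathcal P$ in place of $\mu_0(y)$.

***Remark 1*** For $\rho=\rho_0$, we have $r=1+(\langle\Phi,m\rangle-\Phi)/\delta$. Then $\theta=1$ gives the MFG (24)–(25) of [21] with discount rate $\delta$, and $\theta=0$ gives its discounted RD (37). The FP equation is written there as $m=\mu_0/r$. We do not divide by $r$, because $m$ may charge the set $\{r=0\}$. We call this part of $m$ the *condensate*.

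***Remark 2*** Take $\rho=\rho_0$ and two actions. Let the better action have mass $m$ and value advantage $p>0$. For variations $(m',p')$, the imitation terms in the Lasry–Lions computation give the quadratic form
$$m(1-m)p'^2+p(1-m)p'm'+\tfrac12p^2m'^2.$$
It is indefinite when $m<1/3$.

## 3. Mathematical analysis

### 3.1 Variational principle

Fix $\kappa\in\mathbb R$, and put $k=\kappa\delta$. For $\mu,\nu\in\mathcal P$ and $b\in(0,1)$, define

$$\ell_b(\nu|\mu)=\inf\Big\{\ell\ge1-b:\ \mu(S)-b+kb(1-b)\le\ell\,\big(\nu(S)+kb\big)\ \text{ for all Borel }S\Big\}, \tag{7}$$

with $\inf\emptyset=+\infty$. Our divergence is

$$\mathcal E(\nu|\mu)=\int_0^1e_b\big(\ell_b(\nu|\mu)\big)\,\mathrm db,\qquad e_b(\ell)=\int_{1-b}^{\ell}\frac{1+\theta(\xi+b-1)}{\xi}\,\mathrm d\xi. \tag{8}$$

It takes values in $[0,\infty]$, vanishes only at $\nu=\mu$, and is convex and lower semicontinuous in $\nu$ (**Lemma 2**). We omit $\mu$ from the notation when it is fixed.

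For $\kappa=0$, Tonelli's theorem gives

$$\mathcal E(\nu|\mu)=\int_0^\infty\frac{G(M_\nu(\ell))-G(\max\{1,\ell\})}{\ell}\,\mathrm d\ell, \tag{9}$$

where $M_\nu(\ell)=\ell+\sup_S(\mu-\ell\nu)(S)$ and $G(M)=(1-\theta)M+\theta M^2/2$.

***Theorem 1***

*Let $\rho=\rho_\kappa$ with $\kappa\in\mathbb R$, and let $\delta>0$ and $\theta\in[0,1]$. For any utility, $m\in\mathcal P^{(I)}$ is the distribution of a solution to (5)–(6) if and only if*

$$m(y)\in\operatorname*{arg\,max}_{\nu\in\mathcal P}\Big\{\underbrace{\langle U(\cdot,y,m),\nu\rangle}_{\text{Static utility}}-\underbrace{\delta\,\mathcal E(\nu|\mu_0(y))}_{\text{Convex penalty}}\Big\}\quad\text{for almost every }y. \tag{10}$$

*All solutions to a given frozen problem have the same $\Phi$ and the same $r$. The set $\{r=0\}$ is either empty or the set of maximizers of $u$.*

The proof is given in **Section A.2**. Its key step is to balance the flux of imitators across a level set of $\Phi$. For the protocols (4), this double integral factorizes, and the balance becomes the equality case of (7).

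***Remark 3*** For $\kappa=\theta=0$, formula (9) is a known integral representation of relative entropy [18]. For $\kappa=0$, the quantity $\log\ell_b$ is a version of the smooth max-relative entropy, whose integral over $b$ was related to relative entropy in [16]. Penalized representations of choice rules are familiar in random utility theory [10]. The new point is that such a representation exists for the coupled system (5)–(6).

### 3.2 Classification of protocols

Multiplying $\rho$ by $\gamma>0$ has the same effect as dividing $\delta$ by $\gamma$. **Theorem 1** therefore covers all protocols $\gamma\rho_\kappa$. For the MFG, this list is complete.

***Theorem 2***

*Let $\theta=1$, fix $\delta>0$, and let $\rho$ be a protocol. The following statements are equivalent.*

*(a) On a three-point action space, for each fully supported $\mu$ there is a function $\mathcal F_\mu:\mathcal P\to\mathbb R\cup\{+\infty\}$, not identically $+\infty$, such that for every $u$, every solution $m$ of the frozen problem maximizes $\langle u,\cdot\rangle-\mathcal F_\mu$.*

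*(b) $\rho=\gamma\rho_\kappa$ for some $\gamma>0$ and $\kappa\in\mathbb R$.*

The proof is given in **Section A.2**. Among the protocols proposed in [19], the positive and negative exponential types thus have a variational principle. The logarithmic type and the nonlinear power types do not.

### 3.3 Well-posedness at every discount rate

***Theorem 3***

*Let $\rho=\rho_\kappa$ with $\kappa\in\mathbb R$, and let $\delta>0$ and $\theta\in[0,1]$.*

*(a) If $U$ is weakly continuous, then (5)–(6) has a solution. If $U$ is monotone, it suffices that (2) hold along line segments.*

*(b) If $U$ is monotone, then for almost every $y$, any two solutions have the same $r(\cdot,y)$ and the same $\Phi(\cdot,y)$ up to an additive constant. Their distributions equal $\mu_0/r$ on $\{r>0\}$, and their condensates have equal mass.*

*(c) In (b), the two solutions coincide if (3) is strict for $m\ne\nu$, or if $\{r(\cdot,y)=0\}$ contains at most one point for almost every $y$.*

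The proof is given in **Section A.2**. Continuity along line segments follows from the total variation Lipschitz condition used in [21].

The next result describes condensation and the small-discount regime for the replicator protocol.

***Proposition 1***

*Let $\rho=\rho_0$, $\delta>0$, and $\theta\in[0,1]$. Let $(m,\Phi)$ be a solution, and write $u=U(\cdot,y,m)$. The following hold for almost every $y$.*

*(a) Suppose that $U$ is $\Lambda$-Lipschitz in $x$ and that $\underline\mu(\varepsilon)\ge c_0\varepsilon$ for $\varepsilon\le1$, with $\Lambda,c_0>0$. Then $r\ge\underline r$ for a constant $\underline r>0$ depending only on $c_0$ and $\Lambda/\delta$. If, in addition, $U(m)$ is continuous on $\Omega\times I$ and $\mu_0$ is continuous in $y$ in total variation, then $\Phi$ and $m$ have versions with the same respective continuity properties.*

*(b) With $J=\int(\max u-u)^{-1}\mu_0(y,\mathrm dx)$, the condensate has mass at least $1-\sqrt{3\delta J/2}$.*

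*(c) The distribution is an approximate Nash equilibrium of the static game:*
$$\max u-\langle u,m(y)\rangle\le\delta+\sqrt{\theta\delta\bar U/2}.$$

The proof is given in **Section A.2**.

### 3.4 Long-time behavior

We now take $\rho=\rho_0$ and $\theta\in(0,1]$. The time-dependent game with entry and exit is, for each type,

$$\begin{aligned}\partial_tm_t&=\big(\Phi_t-\langle\Phi_t,m_t\rangle\big)m_t+\delta(\mu_0-m_t),\\ \lambda\Phi_t(x,y)-\partial_t\Phi_t(x,y)&=\lambda U(x,y,m_t)+\frac12\int_\Omega\big(\Phi_t(z,y)-\Phi_t(x,y)\big)_+^2\,m_t(y,\mathrm dz).\end{aligned} \tag{11}$$

Its stationary form is (5)–(6). A *bounded solution* on $[0,T]$ is a measurable pair with $m_t\in\mathcal P^{(I)}$ and $0\le\Phi\le\bar U$ that satisfies (11) in time-integrated form, for every $x$ and almost every $y$. The value function obeys this bound whenever the terminal payoff does. The distribution at time zero is arbitrary and need not equal $\mu_0$.

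For a stationary solution $(m^*,\Phi^*)$ with coefficient $r^*$, put

$$\Delta(t)=\int_I\Big\{\big\|r^*(\cdot,y)\big(m_t(y)-m^*(y)\big)\big\|^2+\operatorname{Var}_{m_t(y)}\big(\Phi_t(\cdot,y)-\Phi^*(\cdot,y)\big)\Big\}\,\mathrm dy. \tag{12}$$

The first term controls the total variation distance away from $\{r^*=0\}$, and the second controls the imitation rates. For monotone $U$, **Theorem 3** shows that $\Delta$ does not depend on the choice of stationary solution.

***Theorem 4***

*Let $\rho=\rho_0$, $\delta>0$, and $\theta\in(0,1]$, and let $U$ be weakly continuous and monotone.*

*(a) There is a function $\gamma$ with $\gamma(\tau)\to0$ as $\tau\to\infty$ such that every bounded solution of (11) satisfies*

$$\frac1\tau\int_t^{t+\tau}\Delta(t')\,\mathrm dt'\le\gamma(\tau)\quad\text{whenever }0\le t<t+\tau\le T. \tag{13}$$

*(b) Suppose that $r^*$ is bounded away from zero, as in **Proposition 1**(a). Then there are $K,c>0$ such that every bounded solution satisfies*

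$$\Delta(t)+\int_I\|m_t(y)-m^*(y)\|^2\,\mathrm dy\le K\big(e^{-ct}+e^{-c(T-t)}\big),\qquad0\le t\le T. \tag{14}$$

*Here $\gamma$, $K$, and $c$ are independent of $T$, of the initial and terminal data, and of the solution.*

The proof is given in **Section A.2**. Letting $T\to\infty$ in (b) shows that every bounded infinite-horizon solution converges exponentially. The theorem is an a priori estimate: it neither uses nor asserts existence or uniqueness for (11).

## 4. Applications

We take $\rho=\rho_0$ in this section. Adding a constant to a utility does not affect the distribution, so we only check boundedness and not nonnegativity.

### 4.1 The tragedy of the commons

The harvesting model of [21] has $\Omega=[0,1]$, a uniform $\mu_0$, and

$$U(x,y,m)=\big(f(y)A(\alpha_m)-c\big)x,\qquad\alpha_m=\int_{\Omega\times I}x\,m(y,\mathrm dx)\,\mathrm dy.$$

Assume that $f$ is continuous and positive, and that $A$ is continuous and nonincreasing on $[0,1]$. This includes the regularized example computed in [21]. With the weight $\omega=1/f$,

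$$\langle\!\langle U(m)-U(\nu),m-\nu\rangle\!\rangle=\big(A(\alpha_m)-A(\alpha_\nu)\big)(\alpha_m-\alpha_\nu)\le0.$$

By **Theorem 3** and **Proposition 1**(a), the MFG and the discounted RD each have exactly one solution for every $\delta>0$, in the function spaces of [21]. The MFG solution has the exponential turnpike property (14).

A variant in [21] subtracts the penalty $P\mathbf 1_{\{x\ge\underline x\}}$, whose discontinuity places it outside the theory there. Take $\Omega$ to be the disjoint union of $[0,\underline x]$ and $[\underline x,1]$. On this space the utility is Lipschitz in $x$, and the monotonicity computation is unchanged. Unique solvability for all $\delta>0$ and the estimate (14) follow again. The solution has a bounded density, so it does not charge the doubled point.

### 4.2 Discretized models and the *q*-voter model

If $\Omega$ is finite, then $r(x,y)\ge\mu_0(y,\{x\})$ and no condensate forms. Finitely many types can be represented by subintervals of $I$. Hence the finite difference system (29)–(30) of [21] has exactly one solution for every $\delta>0$, whenever its utility is continuous and monotone. This applies to the exchangeable discretized $q$-voter model with the regularized utility $\max\{p(x),\varepsilon\}^{q-1}$ and $0<q<1$.

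### 4.3 Condensation

Let $\Omega=[0,1]$, let $\mu_0$ be uniform, and let $U=1-\sqrt x$. This utility satisfies the assumptions (1)–(3) of [21], and $J=2$. For $\delta<1/3$, **Proposition 1**(b) shows that the unique solution has an atom at $x=0$. The system with the divided equation $m=\mu_0/r$ then has no solution.

The same happens at small $\delta$ for the smooth utility $U=x_1+x_2$ on the unit square with uniform $\mu_0$, because $J<\infty$. An existence theory for all discount rates must therefore admit condensates.

## 5. Conclusion

For fully supported initial distributions, the stationary replicator MFG is a static game with a convex penalty. Among smooth imitation protocols, only the exponential ones share this property. The representation gives existence at every discount rate for weakly continuous utilities, and uniqueness up to the placement of the condensate for monotone utilities. For the replicator protocol, it also gives a global turnpike theorem under these two assumptions.

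Several questions remain. In the condensed case we prove convergence only in time average. We have not extended **Theorem 4** to the exponential protocols, or studied the well-posedness of (11) and the limit from finitely many agents. **Theorem 2** rules out a variational principle for other protocols, but does not decide whether their solutions are unique. Finally, the $q$-voter utility with $q>1$ is not monotone and lies outside our uniqueness theory.

## Appendix

Throughout, $h=\rho/\delta$ and $H=\hat\rho/\delta$.

### A.1 Auxiliary results

***Lemma 1***

*For each $(u,m)\in C(\Omega)\times\mathcal P$, the frozen HJB equation has a unique continuous solution, which depends continuously on $(u,m)$. Every frozen problem has a solution.*

***Proof.*** Let $\Phi_1,\Phi_2$ solve the HJB equation. At a maximum point $x$ of $\Phi_1-\Phi_2$, we have $\Phi_1(z)-\Phi_1(x)\le\Phi_2(z)-\Phi_2(x)$ for all $z$. Since $H$ is nondecreasing, $\Phi_1(x)\le\Phi_2(x)$. This proves uniqueness.

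Let $\mathcal K$ be the set of functions with $\min u\le\Phi\le\max u$ and $|\Phi(x)-\Phi(z)|\le|u(x)-u(z)|$. It is convex and compact in $C(\Omega)$. Put $\eta=1/(1+h(\max u-\min u))$, and consider the following version of the iteration in [21]:

$$(\Phi,m)\mapsto\Big((1-\eta)\Phi+\eta u+\eta\theta\int H(\Phi(z)-\Phi)\,m(\mathrm dz),\ \ (1-\eta r)m+\eta\mu\Big),$$

where $r$ is computed from $(\Phi,m)$ by (6).

On $[\min u,\max u]$, the function $\xi\mapsto(1-\eta)\xi+\eta\theta\int H(\Phi(z)-\xi)\,m(\mathrm dz)$ is nondecreasing and $(1-\eta)$-Lipschitz. It is at least $(1-\eta)\xi$, with equality at $\xi=\max u$. Hence the first component lies in $\mathcal K$. The second lies in $\mathcal P$, because $\eta r\le1$ and $\langle r,m\rangle=1$.

The map is continuous, so the Schauder–Tychonoff theorem gives a solution of the frozen problem. Applied to the first component alone, it solves the HJB equation in $\mathcal K$ for any fixed $m$. Continuous dependence follows from uniqueness and the Arzelà–Ascoli theorem. □

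***Lemma 2***

*The function $\mathcal E(\nu|\mu)$ is jointly lower semicontinuous, convex in $\nu$, and zero exactly when $\nu=\mu$. The functional $\mathbf E(m)=\int_I\omega(y)\mathcal E(m(y)|\mu_0(y))\,\mathrm dy$ is convex and lower semicontinuous on $\mathcal P^{(I)}$.*

***Proof.*** In terms of $\xi=1/\ell\in(0,1/(1-b)]$, the constraints in (7) are equivalent to

$$\xi\big(\langle f,\mu\rangle-b+kb(1-b)\big)\le\langle f,\nu\rangle+kb\quad\text{for all }f\in C(\Omega,[0,1]). \tag{15}$$

These conditions are closed. Hence a finite infimum in (7) is attained, and $\ell_b(\nu|\mu)$ is lower semicontinuous in $(b,\nu,\mu)$. Fatou's lemma gives the lower semicontinuity of $\mathcal E$.

The conditions (15) are linear in $(\xi,\nu)$, and $\xi\mapsto e_b(1/\xi)$ is convex and decreasing. This proves convexity. Moreover, $\ell_b=1-b$ exactly when $(\mu-(1-b)\nu)(S)\le b$ for all $S$. This holds for almost every $b$ exactly when $\nu=\mu$.

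Now let $m_n\to m$ and fix $b$. Put $\xi_n(y)=1/\ell_b(m_n(y)|\mu_0(y))$. Suppose that $\int\omega\,e_b(1/\xi_n)\,\mathrm dy\le K$ along a subsequence. Along a further subsequence, $\xi_n$ converges weakly in $L^2(I)$ to some $\xi$. By convexity, $\int\omega\,e_b(1/\xi)\,\mathrm dy\le K$, and in particular $\xi>0$ almost everywhere.

The inequalities (15) pass to the weak limit for a countable dense set of $f$. Thus $\ell_b(m(y)|\mu_0(y))\le1/\xi(y)$ almost everywhere. This proves lower semicontinuity for each $b$, and Fatou's lemma in $b$ finishes the proof. □

In the next two lemmas, $\rho=\rho_0$ and the type is fixed. For $m\in\mathcal P$ and a bounded Borel function $r\ge0$ with $rm=\mu$, define

$$Q[f](x)=\frac12\int\big(f(x)-f(z)\big)_+^2\,m(\mathrm dz),\qquad\Gamma=r+\theta Q[r]. \tag{16}$$

We have $\langle Q[f],m\rangle=\frac12\operatorname{Var}_mf$. For a solution of the frozen problem, (5) says that $u+\delta\Gamma$ is constant.

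***Lemma 3***

*For all $\nu\in\mathcal P$, the quantity $\mathcal E(\nu)-\mathcal E(m)+\langle\Gamma,\nu-m\rangle$ is nonnegative. If $\mu=r'\nu$ with a bounded $r'\ge0$, it is at least $\frac\theta2\langle(r'-r)^2,\nu\rangle$.*

***Proof.*** Since $r$ is bounded, $\mathcal E(m)$ is finite. We have $M_m(\ell)=1+\langle(\ell-r)_+,m\rangle$, and hence $\Gamma(x)=\int_0^{r(x)}G'(M_m(\ell))\,\mathrm d\ell$. Put

$$g(\ell)=\sup_S(\mu-\ell\nu)(S)-(\mu-\ell\nu)(\{r>\ell\})\ge0.$$

Then $M_\nu(\ell)-M_m(\ell)=g(\ell)-\ell(\nu-m)(\{r>\ell\})$. By (9) and the convexity of $G$,

$$\mathcal E(\nu)-\mathcal E(m)\ge\int_0^\infty G'(M_m(\ell))\frac{g(\ell)}\ell\,\mathrm d\ell-\langle\Gamma,\nu-m\rangle.$$

Here $G'(M_m(\ell))\ge\theta\ell$. If $\mu=r'\nu$, then $\int_0^\infty g\,\mathrm d\ell=\langle r'^2/2-r'r+r^2/2,\nu\rangle$. □

For the time-dependent game, we replace $t$ by $\delta t$ and divide $\Phi$ and $U$ by $\delta$. This reduces (11) to the case $\delta=1$, $\lambda=1/\theta$. For a bounded solution and a fixed type, put $u_t=U(\cdot,y,m_t)$ and $s_t=1+\langle\Phi_t,m_t\rangle-\Phi_t$. Then $|s|\le K_0=1+\bar U$, $\langle s,m\rangle=1$, and

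$$\dot m=\mu-sm,\qquad u=c(t)-s+\theta\dot s-\theta Q[s], \tag{17}$$

where $c(t)$ does not depend on $x$.

Variation of constants gives $m_1\ge e^{-K_0}\mu$. Choose a density $r_1=\mathrm d\mu/\mathrm dm_1$ with values in $[0,e^{K_0}]$, jointly measurable in $(x,y)$. For $t\ge1$, let $r_t$ solve $\dot r=r(s-r)$ pointwise. It stays in $[0,e^{K_0}]$. Since $\partial_t(rm-\mu)=-r(rm-\mu)$, we have $r_tm_t=\mu$. With $v=s-r$, it follows that

$$\dot r=vr,\qquad\dot m=-vm. \tag{18}$$

Let $\Gamma_t$ be given by (16) for $(m_t,r_t)$, and put

$$\psi(a,b)=\int_0^a\frac{(\xi-b)_+}\xi\,\mathrm d\xi,\qquad\Psi_t(x)=\int\psi\big(r_t(x),r_t(z)\big)\,m_t(\mathrm dz).$$

***Lemma 4***

*Let $\nu\in\mathcal P$ satisfy $\nu\le N\mu$, and put $W_\nu(t)=\langle\log r_t+\theta\Psi_t-\theta s_t,\nu\rangle$ for $t\ge1$. Then $|W_\nu|\le K_1+\log N$, where $K_1$ depends only on $K_0$. Moreover, $W_\nu$ is Lipschitz, and for almost every $t$,*

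$$\dot W_\nu+\frac\theta2\langle v^2,m\rangle\le\langle u+\Gamma,m-\nu\rangle. \tag{19}$$

***Proof.*** We have $0\le\Psi\le r\le e^{K_0}$ and $\langle1/r,\nu\rangle\le N$. Jensen's inequality gives $\langle\log r,\nu\rangle\ge-\log N$, which proves the bound.

By (16) and (17),

$$u+\Gamma-c(t)=-v+\theta\dot s-\theta\big(Q[s]-Q[r]\big). \tag{20}$$

Both $s$ and $r$ have mean one under $m$. Differentiating $\langle s,m\rangle=1$ gives $\langle\dot s,m\rangle=\langle sv,m\rangle$. The $m$-average of (20) is therefore

$$\theta\big\langle sv-\tfrac12(s^2-r^2),m\big\rangle=\tfrac\theta2\langle v^2,m\rangle.$$

Next, put $V_t=\int_1^tv$. The function $\psi$ is homogeneous of degree one, so (18) gives

$$\Psi_t(x)=\int\psi\big(r_1(x)e^{V_t(x)-V_t(z)},r_1(z)\big)\,m_1(\mathrm dz).$$

Differentiating, and using the convexity of $p\mapsto p_+^2/2$, we obtain

$$\dot\Psi(x)=\int\big(r(x)-r(z)\big)_+\big(v(x)-v(z)\big)\,m(\mathrm dz)\le Q[s](x)-Q[r](x).$$

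Also, $\partial_t\log r=v$ holds $\nu$-almost everywhere, and all these derivatives are bounded. Hence $W_\nu$ is Lipschitz, and the $\nu$-average of (20) is at most $-\dot W_\nu$. Subtracting the two averages proves (19). □

### A.2 Proofs of the main results

***Proof of Theorem 1***

By **Lemma 1**, the frozen problem for $(u,\mu)$ has a solution. Let $(m,\Phi)$ be any solution. Since $\mu=rm$, the measure $m$ has full support, and hence the continuous function $r$ is nonnegative.

If $\Phi$ is constant, then $u$ is constant, $r=1$, and $m=\mu$. By **Lemma 2**, this is the only maximizer of $\langle u,\cdot\rangle-\delta\mathcal E$. In Steps 1–3 we assume that $\Phi$ is not constant.

*Step 1: the flux identity.* Put $s=-\Phi$, $s_-=\min s$, and $s_+=\max s$. For $\sigma\in[s_-,s_+]$, define $S_\sigma=\{s>\sigma\}$ and

$$\begin{aligned}A(\sigma)&=\langle h(\sigma-s),m\rangle,& B(\sigma)&=\langle h(s-\sigma),m\rangle,\\ R(\sigma)&=1+A(\sigma)-B(\sigma),& P(\sigma)&=\sigma+\theta\langle H(\sigma-s),m\rangle.\end{aligned}$$

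Then $r=R(s)$, $u=-P(s)$, and $P'=1+\theta A$. Both $R$ and $P$ are continuous and strictly increasing. In particular, $\{r=0\}$ is empty or is the set of maximizers of $u$.

For $p,p'\ge0$, the protocols (4) satisfy

$$h(p+p')=h(p)+h(p')+k\,h(p)h(p'), \tag{21}$$

and $\delta h'=1+kh$ on $(0,\infty)$. Thus $B$ is Lipschitz, with $B'=-\beta/\delta$ almost everywhere, where

$$\beta(\sigma)=m(S_\sigma)+kB(\sigma)=\int_{S_\sigma}e^{\kappa(s-\sigma)}\,\mathrm dm>0\qquad(\sigma<s_+).$$

Hence $B$ is a decreasing bijection from $(s_-,s_+)$ onto $(0,b_0)$, where $b_0=1-\min r\le1$.

Integrate $\mu=rm$ over $S_\sigma$. Pairs of points inside $S_\sigma$ cancel by antisymmetry. For the other pairs, apply (21) to $s(x)-s(z)=(s(x)-\sigma)+(\sigma-s(z))$. This gives

$$\begin{aligned}\mu(S_\sigma)&=m(S_\sigma)+\int_{S_\sigma}\int_{\Omega\setminus S_\sigma}h\big(s(x)-s(z)\big)\,m(\mathrm dz)\,m(\mathrm dx)\\&=m(S_\sigma)+B\big(1-m(S_\sigma)\big)+A\,m(S_\sigma)+kAB.\end{aligned}$$

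With $b=B(\sigma)$, this rearranges to

$$\mu(S_\sigma)-b+kb(1-b)=R(\sigma)\big(m(S_\sigma)+kb\big)=R(\sigma)\beta(\sigma). \tag{22}$$

*Step 2: solutions are maximizers.* Let $\sigma\in(s_-,s_+)$ and $b=B(\sigma)$. The set $S_\sigma=\{r>R(\sigma)\}$ maximizes $(\mu-R(\sigma)m)(S)$. By (22), the number $\ell=R(\sigma)\ge1-b$ therefore satisfies all the constraints in (7) for $m$.

If $\nu\in\mathcal P$ and $\ell_b(\nu)<\infty$, the constraint for $S_\sigma$ gives

$$\ell_b(\nu)\big(\beta(\sigma)+(\nu-m)(S_\sigma)\big)\ge R(\sigma)\beta(\sigma)>0.$$

Taking $\nu=m$ shows that $\ell_b(m)=R(\sigma)$. For general $\nu$, we get

$$\log\frac{\ell_b(\nu)}{\ell_b(m)}\ge-\log\Big(1+\frac{(\nu-m)(S_\sigma)}{\beta(\sigma)}\Big)\ge-\frac{(\nu-m)(S_\sigma)}{\beta(\sigma)}. \tag{23}$$

For $b\ge b_0$, we have $r\ge1-b$, so $\ell_b(m)=1-b$ and $e_b(\ell_b(m))=0$. Since $R$ is bounded, $\mathcal E(m)$ is finite.

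The function $e_b$ is convex in $\log\ell$. Its derivative with respect to $\log\ell$ at $R(\sigma)$ is $1+\theta A(\sigma)=P'(\sigma)$. Let $\mathcal E(\nu)<\infty$. Using (23) and the substitution $b=B(\sigma)$, we obtain

$$\begin{aligned}\delta\mathcal E(\nu)-\delta\mathcal E(m)&\ge\int_{s_-}^{s_+}P'(\sigma)\,\beta(\sigma)\log\frac{\ell_{B(\sigma)}(\nu)}{\ell_{B(\sigma)}(m)}\,\mathrm d\sigma\\&\ge-\int_{s_-}^{s_+}P'(\sigma)(\nu-m)(S_\sigma)\,\mathrm d\sigma=\langle u,\nu-m\rangle.\end{aligned} \tag{24}$$

Thus $m$ maximizes $\langle u,\cdot\rangle-\delta\mathcal E$.

*Step 3: maximizers are solutions.* Let $\nu$ be any maximizer. Then equality holds in (24), and hence in both inequalities of (23) for almost every $\sigma$. For these $\sigma$,
$$\nu(S_\sigma)=m(S_\sigma),\qquad \ell_{B(\sigma)}(\nu)=R(\sigma).$$

The first equality shows that $s$ has the same law under $\nu$ and $m$. Together with (22), the two equalities show that $S_\sigma$ maximizes $(\mu-R(\sigma)\nu)(S)$. Consequently, for a dense set of $\ell\in(\min r,\max r)$, we have $\mu\ge\ell\nu$ on $\{r>\ell\}$ and $\mu\le\ell\nu$ on $\{r\le\ell\}$.

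It follows that $\mu\ge r\nu$ on $\{r>\min r\}$ and $\mu\le r\nu$ on $\{r=\min r\}$. By the equality of laws, $r\nu$ and $\mu=rm$ give the same mass to each of these two sets. Hence $r\nu=\mu$. The integrals in (5) and (6) depend on the distribution only through the law of $s$. Therefore $(\nu,\Phi)$ is a solution, with the same $r$.

*Step 4: conclusion.* The solutions of a frozen problem are thus exactly the maximizers. By the uniqueness in **Lemma 1**, they all have the same $\Phi$, and hence the same $r$. Apply this with $u=U(\cdot,y,m)$ and $\mu=\mu_0(y)$. The resulting $\Phi$ is measurable in $y$ by the continuous dependence in **Lemma 1**. □

***Proof of Theorem 2***

**Theorem 1** shows that (b) implies (a). Assume (a), and let $\Omega=\{0,1,2\}$. We use the symmetry test for penalized representations [10] in a regime where two actions are rare. Take

$$\begin{aligned}\mu&=(1-2\varepsilon,\varepsilon,\varepsilon),& m&=(1-\varepsilon n_1-\varepsilon n_2,\ \varepsilon n_1,\ \varepsilon n_2),\\ u&=(0,-g_1,-g_2),& \Phi&=(0,-a,-b),\end{aligned}$$

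with $a>b>0$, and put $c=a-b$. The HJB equation at action $0$ holds automatically, and the FP equation there follows from $\langle r,m\rangle=1$. The remaining equations are

$$\begin{aligned}g_1&=a+H(a)-\varepsilon\big[n_1H(a)+n_2(H(a)-H(c))\big],\\ g_2&=b+H(b)-\varepsilon(n_1+n_2)H(b),\\ 1/n_1&=1+h(a)-\varepsilon\big[n_1h(a)+n_2(h(a)-h(c))\big],\\ 1/n_2&=1+h(b)-\varepsilon\big[n_2h(b)+n_1(h(b)+h(c))\big].\end{aligned} \tag{25}$$

At $\varepsilon=0$, the Jacobian with respect to $(a,b,n_1,n_2)$ is triangular and invertible. Near any prescribed $a>b>0$, the implicit function theorem therefore gives a solution that is $C^2$ in $(g_1,g_2,\varepsilon)$.

For small $\varepsilon>0$, assumption (a) makes $-\varepsilon(n_1,n_2)$ a continuous selection of subgradients of the convex function $(g_1,g_2)\mapsto\sup_\nu\{\langle u,\nu\rangle-\mathcal F_\mu(\nu)\}$. It is therefore the gradient, and so

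$$\partial n_1/\partial g_2=\partial n_2/\partial g_1. \tag{26}$$

Put $n=1/(1+h)$ and $\zeta=h'n$, so that $n'=-\zeta n$. Differentiating (25) at $\varepsilon=0$ gives

$$\begin{aligned}\partial_\varepsilon n_1&=f_1(a)+n(a)^2n(b)\big[h(a)-h(c)-\zeta(a)(H(a)-H(c))\big],\\ \partial_\varepsilon n_2&=f_2(b)+n(b)^2n(a)\big[h(b)+h(c)-\zeta(b)H(b)\big],\end{aligned}$$

where $f_1$ and $f_2$ are functions of one variable. At $\varepsilon=0$, we have $\partial_{g_1}=n(a)\partial_a$ and $\partial_{g_2}=n(b)\partial_b$. Differentiate (26) in $\varepsilon$ and divide by $n(a)^2n(b)^2$. The result is

$$\begin{aligned}&-\zeta(b)\big[h(a)-h(c)-\zeta(a)(H(a)-H(c))\big]+h'(c)-\zeta(a)h(c)\\&\qquad=-\zeta(a)\big[h(b)+h(c)-\zeta(b)H(b)\big]+h'(c).\end{aligned}$$

With $\phi=1/\zeta=(1+h)/h'$, this becomes

$$H(a)-H(b)-H(c)=\phi(a)\big(h(a)-h(c)\big)-\phi(b)h(b),\qquad a=b+c. \tag{27}$$

Differentiate (27) in $b$ at fixed $a$, and use $\phi h'=1+h$. We find

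$$\phi'(b)h(b)=h'(c)\big(\phi(b+c)-\phi(c)\big)\quad\text{for all }b,c>0.$$

The right-hand side is differentiable in $b$. Hence $h'(c)\phi'(b+c)=F(b)$ for a function $F$ of $b$ alone. There are two cases.

Suppose that $\phi'(p)=0$ for some $p$. Then $F=0$ on $(0,p)$, and so $\phi'$ vanishes identically. Thus $h'=(1+h)/\phi$ with a constant $\phi$, and $h(p)=e^{p/\phi}-1$ for $p\ge0$.

Otherwise, $\log|\phi'(b+c)|=\log|F(b)|-\log h'(c)$. Differentiating in $c$ shows that $h''(c)/h'(c)$ depends only on $b+c$. It is therefore a constant $\kappa$.

Since $h(0)=0$, both cases give (b). □

***Proof of Theorem 3***

(a) We use Fan's lemma [7]. Suppose that compact sets $F(\nu)$ are indexed by the points of a subset of a Hausdorff topological vector space, and that the convex hull of any $\nu_1,\dots,\nu_n$ lies in $\bigcup_iF(\nu_i)$. Then all the sets $F(\nu)$ have a common point.

Our index set is $\{\mathbf E<\infty\}$, which contains $\mu_0$. For weakly continuous $U$, let

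$$F(\nu)=\big\{m\in\mathcal P^{(I)}:\ \delta\mathbf E(m)-\delta\mathbf E(\nu)\le\langle\!\langle U(m),m-\nu\rangle\!\rangle\big\}.$$

These sets are compact by **Lemma 2**. If a convex combination $m=\sum_ia_i\nu_i$ belonged to none of the $F(\nu_i)$, averaging would give $\mathbf E(m)>\sum_ia_i\mathbf E(\nu_i)$. This contradicts convexity. Hence some $m$ satisfies

$$\langle\!\langle U(m),\nu\rangle\!\rangle-\delta\mathbf E(\nu)\le\langle\!\langle U(m),m\rangle\!\rangle-\delta\mathbf E(m)\quad\text{for all }\nu. \tag{28}$$

For monotone $U$, we use Minty's device and replace $U(m)$ by $U(\nu)$ in $F(\nu)$. The sets are again compact. The covering property holds because

$$\sum_ia_i\langle\!\langle U(\nu_i),m-\nu_i\rangle\!\rangle=-\frac12\sum_{i,j}a_ia_j\langle\!\langle U(\nu_i)-U(\nu_j),\nu_i-\nu_j\rangle\!\rangle\ge0.$$

Test a common point $m$ with $m+\varepsilon(\nu-m)$, use the convexity of $\mathbf E$, divide by $\varepsilon$, and let $\varepsilon\to0$. This gives (28) again.

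Finally, (28) implies (10). The set of pairs $(y,\nu)$ for which $\nu$ does strictly better than $m(y)$ in (10) is Borel. By the Jankov–von Neumann theorem [12, Theorem 18.1], it has a Lebesgue measurable selection over its projection to $I$. If that projection had positive measure, substituting the selection would contradict (28). **Theorem 1** now gives a solution.

(b) Let $(m^i,\Phi^i)$, $i=1,2$, be solutions with coefficients $r^i$. For $\{i,j\}=\{1,2\}$, **Theorem 1** gives

$$d_i(y)=\delta\mathcal E(m^j(y))-\delta\mathcal E(m^i(y))-\langle U(\cdot,y,m^i),m^j(y)-m^i(y)\rangle\ge0.$$

On the other hand,

$$\int_I\omega\,(d_1+d_2)\,\mathrm dy=\langle\!\langle U(m^1)-U(m^2),m^1-m^2\rangle\!\rangle\le0. \tag{29}$$

Thus $d_1=0$ almost everywhere. By **Theorem 1**, $(m^2(y),\Phi^1(\cdot,y))$ solves the frozen problem for $U(\cdot,y,m^1)$, with coefficient $r^1$. Hence $r^1m^2=\mu_0=r^2m^2$. Continuity and full support give $r^1=r^2$.

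The formula for $r$ in (6), with the distribution $m^2$, therefore gives the same function for $\Phi^1$ and $\Phi^2$. Evaluate it at a maximum point of $\Phi^1(\cdot,y)-\Phi^2(\cdot,y)$. Since $p\mapsto\rho(p)-\rho(-p)$ is strictly increasing and $m^2(y)$ has full support, this difference is constant. The remaining assertions follow from $rm^i=\mu_0$.

(c) Equality holds in (29), so strict monotonicity gives $m^1=m^2$. If $\{r=0\}$ has at most one point, the same follows from (b). **Lemma 1** then gives $\Phi^1=\Phi^2$. □

***Proof of Proposition 1***

Fix a type. Put $r_-=\min r$, $r_+=\max r$, and $\chi=(\max u-u)/\delta$. Since $u+\delta\Gamma$ is constant and $\min\Gamma=r_-$, we have $\chi=\Gamma-r_-$. Hence

$$r-r_-\le\chi\le r+r^2/2. \tag{30}$$

(a) Let $x^*$ maximize $u$, and let $d$ be the metric on $\Omega$. By (30),

$$1\ge\int\frac{\mathrm d\mu}r\ge\int\frac{\mu(\mathrm dx)}{r_-+\Lambda d(x,x^*)/\delta}\ge\int_0^1\frac{c_0\varepsilon\,\Lambda/\delta}{(r_-+\Lambda\varepsilon/\delta)^2}\,\mathrm d\varepsilon.$$

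The last integral diverges as $r_-\downarrow0$, which proves the lower bound.

By **Theorem 1**, the frozen problem for each $y$ now has exactly one solution. Under the additional assumptions, compactness and **Lemma 1** show that $\Phi(\cdot,y)$ and $r(\cdot,y)$ depend continuously on $y$ in the uniform norm. Thus $m=\mu_0/r$ is continuous in total variation.

(b) By (30) and the Cauchy–Schwarz inequality,

$$\delta J=\int\frac{\mathrm d\mu}\chi\ge\int_{\{r>0\}}\frac{\mathrm dm}{1+r/2}\ge\frac{m(\{r>0\})^2}{\langle1+r/2,m\rangle}=\frac23\,m(\{r>0\})^2.$$

(c) We have $\langle\chi,m\rangle\le1+\frac\theta2\operatorname{Var}_mr\le1+\frac\theta2(r_+-1)$. At a maximum point of $r$, Jensen's inequality gives $\frac\theta2(r_+-1)^2\le\theta Q[r]\le\chi\le\bar U/\delta$. Combining the two bounds proves the claim. □

***Proof of Theorem 4***

We normalize $\delta=1$ and use the notation of **Lemma 4**. Constants denoted by $K$ or hidden in $O(\cdot)$ depend only on the model data. For $t\ge1$, put

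$$D(t)=\langle\!\langle v_t^2+(r_t-r^*)^2,m_t\rangle\!\rangle.$$

For each type, $r^*(m_t-m^*)=(r^*-r_t)m_t$, and $\Phi_t-\Phi^*+s_t-r^*$ is constant in $x$. Hence $\Delta\le KD$. The function $\Delta$ is also uniformly bounded and uniformly Lipschitz on $[0,T]$, by (11).

*Step 1: a differential inequality.* Let $\nu\in\mathcal P^{(I)}$ satisfy $\nu\le N\mu_0$ and $\mathbf E(\nu)\le\mathbf E(m^*)$. Put $\mathbf W_\nu=\int_I\omega\,W_{\nu(y)}\,\mathrm dy$. Apply **Lemma 3** first at $(m_t,r_t)$ and then at $(m^*,r^*)$. Since $U(m^*)+\Gamma^*$ is constant in $x$, we get

$$\begin{aligned}\langle\!\langle\Gamma_t,m_t-\nu\rangle\!\rangle&\le\mathbf E(m^*)-\mathbf E(m_t)\\&\le-\langle\!\langle U(m^*),m_t-m^*\rangle\!\rangle-\frac\theta2\langle\!\langle(r_t-r^*)^2,m_t\rangle\!\rangle.\end{aligned}$$

Monotonicity gives

$$\langle\!\langle U(m_t),m_t-\nu\rangle\!\rangle\le\langle\!\langle U(\nu),m_t-\nu\rangle\!\rangle\le\langle\!\langle U(m^*),m_t-m^*\rangle\!\rangle+\epsilon(\nu),$$

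where

$$\epsilon(\nu)=2\int_I\omega\sup_x|U(x,y,\nu)-U(x,y,m^*)|\,\mathrm dy+\big|\langle\!\langle U(m^*),\nu-m^*\rangle\!\rangle\big|.$$

Adding these inequalities and using (19), we obtain

$$\dot{\mathbf W}_\nu+\frac\theta2D\le\epsilon(\nu). \tag{31}$$

*Step 2: proof of (a).* The measure $m^*$ may be singular, so we approximate it. Using a maximal $\eta$-separated set, partition $\Omega$ into finitely many Borel cells $\Omega_j$ of diameter at most $2\eta$, each containing a ball of radius $\eta/2$. Define

$$\nu_\eta(y)=\sum_jm^*(y,\Omega_j)\frac{\mu_0(y,\,\cdot\cap\Omega_j)}{\mu_0(y,\Omega_j)}.$$

Then $\nu_\eta\le\mu_0/\underline\mu(\eta/2)$. For each type,

$$\sup_S(\mu-\ell\nu_\eta)(S)=\sum_j\big(\mu(\Omega_j)-\ell m^*(\Omega_j)\big)_+\le\sup_S(\mu-\ell m^*)(S).$$

Thus $\mathbf E(\nu_\eta)\le\mathbf E(m^*)$ by (9). As $\eta\to0$, we have $\nu_\eta\to m^*$, and hence $\epsilon(\nu_\eta)\to0$ by (2).

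Integrate (31) and use the bound in **Lemma 4**. Since $\Delta$ is bounded on $[0,1]$, we obtain, for every time window in $[0,T]$,

$$\frac1\tau\int_t^{t+\tau}\Delta\,\mathrm dt'\le K\Big(\epsilon(\nu_\eta)+\frac{1+|\log\underline\mu(\eta/2)|}\tau\Big).$$

Taking the infimum over $\eta$ defines $\gamma(\tau)$ and proves (13).

*Step 3: a quadratic bound.* Assume that $r^*\ge\underline r>0$. We may now take $\nu=m^*$, for which $\epsilon(\nu)=0$. For a fixed type, let $W^*=\langle\log r^*+\theta\Psi^*-\theta r^*,m^*\rangle$, where $\Psi^*$ is formed from $(m^*,r^*)$. We claim that

$$|W_{m^*}(t)-W^*|\le Kd,\qquad d=\langle v^2+(r-r^*)^2,m\rangle. \tag{32}$$

The function $g=r/r^*$ is uniformly bounded. It satisfies $m^*=gm$ and $\langle(g-1)^2,m\rangle=O(d)$. We estimate the three terms of $W_{m^*}-W^*$ in turn. First,

$$0\le\langle\log r-\log r^*,m^*\rangle=\langle g\log g,m\rangle\le\langle(g-1)^2,m\rangle.$$

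Second, since $\langle r^*,m^*\rangle=\langle s,m\rangle=1$,

$$\langle s-r^*,m^*\rangle=\langle s(g-1),m\rangle=\langle r^*(g-1),m\rangle+O(d). \tag{33}$$

Third, with $a=r^*(x)$ and $b=r^*(z)$,

$$\langle\Psi-\Psi^*,m^*\rangle=\iint g(x)\Big[\psi\big(g(x)a,g(z)b\big)-g(z)\psi(a,b)\Big]\,m(\mathrm dx)\,m(\mathrm dz).$$

The gradient of $\psi$ is locally Lipschitz on $(0,\infty)^2$, and $a\,\partial_a\psi=\psi-b\,\partial_b\psi=(a-b)_+$. Therefore the integrand equals

$$(a-b)_+\big(g(x)-g(z)\big)+O\big((g(x)-1)^2+(g(z)-1)^2\big).$$

Near $g(x)=g(z)=1$ this is Taylor's formula, and elsewhere it follows from boundedness. Symmetrizing in $x$ and $z$ gives

$$\langle\Psi-\Psi^*,m^*\rangle=\langle r^*(g-1),m\rangle+O(d). \tag{34}$$

The linear terms in (33) and (34) cancel in $W_{m^*}-W^*$. This proves (32).

*Step 4: proof of (b).* Put $w(t)=\mathbf W_{m^*}(t)-\int_I\omega W^*\,\mathrm dy$. By (31) and (32), this uniformly bounded function satisfies $\dot w\le-\frac\theta2D\le-c|w|$ for some $c>0$. Integrating $\dot w\le-cw$ from time $1$, and $\dot w\le cw$ up to time $T$, gives

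$$-Ke^{-c(T-t)}\le w(t)\le Ke^{-ct}.$$

Consequently, for $1\le t\le T-1$,

$$\int_t^{t+1}\Delta\,\mathrm dt'\le K\big(w(t)-w(t+1)\big)\le K\big(e^{-ct}+e^{-c(T-t)}\big).$$

Since $\Delta$ is nonnegative, bounded, and Lipschitz, $\Delta(t)^2\le K\int_t^{t+1}\Delta\,\mathrm dt'$. Also, $\int_I\|m_t-m^*\|^2\,\mathrm dy\le\underline r^{-2}\Delta(t)$. This proves (14) with $c/2$ in place of $c$. The times $t<1$ and $t>T-1$ are covered by enlarging $K$. □
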